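# Balanced Least Squares: Tightness and Hardness Thresholds for Multiple Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Balanced Least Squares (BLS) is the maximum likelihood (ML) estimator of a linear system with Gaussian input and output noises of known covariances. For one output, its semidefinite relaxation is known to be tight. This paper treats $p$ outputs, assuming a full column rank design and nonsingular output noise. Let $a$ be the smallest input signal-to-noise ratio, and let $\kappa_1$ be the largest ratio of empirical to theoretical residual variance at the least squares estimate. The relaxation is tight if $\kappa_1\le 1+a$. On the class of data with $\kappa_1\le 1+a+\varepsilon$, $0<\varepsilon\le1$, the best additive error in the ML cost attainable in polynomial time is of order $p\varepsilon^2$, unless P = NP. For $N$ observations drawn from the model, the relaxation is tight with probability at least $1-8e^{-s^2/2}$ whenever $\sqrt{N(1+a)}>\sqrt N+\sqrt p+4s$, for every true response and any number of inputs. When $p\to\infty$ and $p/N\to0$, the resulting sample size $N\sim4p/a^2$ is sharp in the worst case over systems, including the constant.

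**Keywords**—*Balanced Least Squares (BLS), Errors in Variables (EIV), Semidefinite Programming (SDP), Phase Transition, Hardness of Approximation.*

## I. INTRODUCTION: NOISY INPUTS AND MULTIPLE OUTPUTS

Consider $N$ observations of a real linear system with $m$ inputs and $p$ outputs,
$$Y=(X+U)H_*+U'. \tag{1}$$
The design $X\in\mathbb R^{N\times m}$ is known and the response $H_*\in\mathbb R^{m\times p}$ is unknown. The rows of $U$ and $U'$ are all independent, with laws $\mathcal N(0,C_u)$ and $\mathcal N(0,\Sigma)$. Put $R_x=X^TX/N$, $R_{xy}=X^TY/N$ and $R_y=Y^TY/N$. Throughout, $R_x\succ0$, and the covariances $\Sigma\succ0$ and $C_u\ne0$ are known. The matrix $C_u$ may be singular.

The theoretical and empirical residual covariances of a candidate $H$ are
$$S(H)=\Sigma+H^TC_uH,\qquad \hat S(H)=\tfrac1N(Y-XH)^T(Y-XH),$$
and the ML estimate solves the non-convex problem
$$f^*=\min_H f(H),\qquad f(H)=\operatorname{tr}\big(S(H)^{-1}\hat S(H)\big)+\log\det S(H). \tag{2}$$
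The minimum is attained, because $S(H)$, then $\hat S(H)$, and hence $H$ are bounded on every sublevel set.

For $p=1$, Vía and Santamaría [1] proved that a semidefinite relaxation of (2) is tight, and they named multiple outputs as the next question. The single-output problem had been solved earlier by a quasiconvex scalar search [3]. It has also been extended to structured perturbations [4] and to rank-deficient designs [5]. In [2], Vía and Santamaría recast the multiple-output problem as a rank-constrained SDP and identified scenarios in which its relaxation is tight.¹

Our results are expressed through the smallest input signal-to-noise ratio and a family of regularized least squares (LS) estimates,
$$a=\max\{t:R_x\succeq tC_u\},\qquad H_t=(R_x-tC_u)^{-1}R_{xy}\quad(0\le t<a). \tag{3}$$
Let $\theta_1(H)\ge\dots\ge\theta_p(H)$ be the eigenvalues of $S(H)^{-1}\hat S(H)$. The numbers $\kappa_i=\theta_i(H_0)$ measure the imbalance of ordinary LS. Three observations motivate and summarize the paper.

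*Remark 1:* The proof in [1] uses rank reduction for an SDP with two scalar constraints. With several outputs the constraints are matrix valued, and that argument no longer applies. Theorem 1 replaces it with a bound on the relaxation gap that holds for all data and all $p$. The bound vanishes when $\kappa_1\le1+a$, and the theorem also recovers the probability-one tightness of [1].

*Remark 2:* Tightness with probability one fails for general $p$, so one must ask how many samples are needed. Theorem 2 gives a finite-sample answer that is uniform in $H_*$ and $m$. Theorem 3 shows that its leading constant is optimal when $p\to\infty$ and $p/N\to0$.

*Remark 3:* A better relaxation cannot move the deterministic threshold. By Theorem 4, unless P = NP, no polynomial-time method solves all instances with $\kappa_1\le1+a+\varepsilon$. For $0<\varepsilon\le1$, our error bound $p\varepsilon^2/2$ is optimal up to an absolute constant.

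We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_2$ for the spectral norm.

¹ No novelty is claimed for the SDP formulation. Our account of [2] rests on its abstract, so cases of the zero-gap part of Theorem 1 may overlap with the scenarios treated there.

## II. MULTIPLE-OUTPUT BALANCED LEAST SQUARES

### A. Two Convex Relaxations

Define
$$R=\begin{bmatrix}R_y&-R_{xy}^T\\-R_{xy}&R_x\end{bmatrix},\quad C=\begin{bmatrix}\Sigma&0\\0&C_u\end{bmatrix},\quad M(H,\Omega)=\begin{bmatrix}I\\H\end{bmatrix}\Omega\begin{bmatrix}I\\H\end{bmatrix}^T .$$
For $M=M(H,S(H)^{-1})$, the matrix $C^{1/2}MC^{1/2}$ is a projector of rank $p$, and $f(H)=\operatorname{tr}(RM)-\log\det M_{11}$. Dropping the rank condition gives
$$\begin{aligned}\underset{M\succeq0}{\text{minimize}}\quad&\operatorname{tr}(RM)-\log\det M_{11}\\ \text{subject to}\quad&C^{1/2}MC^{1/2}\preceq I,\quad\operatorname{tr}(CM)=p.\end{aligned} \tag{4}$$
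For $p=1$ this is the relaxation of [1]. Denote its value by $v$. We call (4) *tight* if $v=f^*$, in which case every ML estimate yields a rank-$p$ solution.

For $0<t<a$, we move the trace constraint into the cost:
$$\begin{aligned}\underset{M\succeq0}{\text{minimize}}\quad&\operatorname{tr}\big((R-tC)M\big)-\log\det M_{11}+tp\\ \text{subject to}\quad&C^{1/2}MC^{1/2}\preceq I.\end{aligned} \tag{5}$$
Its value $v_t$ satisfies $v_t\le v\le f^*$.

### B. Solution and Error Bound

Let $\psi(x)=x-\log(1+x)$ for $x>0$, and $\psi(x)=0$ otherwise. This function is nondecreasing, 1-Lipschitz, and at most $x^2/2$.

**Theorem 1:** For any data and any $0<t<a$, problem (5) has a unique solution $M$. The estimate $\hat H=M_{21}M_{11}^{-1}$ satisfies
$$f(\hat H)-v_t\le\sum_{i=1}^p\psi\big(\theta_i(H_t)-1-t\big)\le\sum_{i=1}^p\psi(\kappa_i-1-t). \tag{6}$$
In particular, if
$$\hat S(H_t)\preceq(1+t)S(H_t), \tag{7}$$
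then (4) is tight and $\hat H$ is the unique ML estimate.

*Proof:* On the feasible set, $\operatorname{tr}(CM)\le m+p$ and $M_{11}\preceq\Sigma^{-1}$. Hence $\operatorname{tr}(RM)$ is bounded on sublevel sets. Since $R+C\succ0$, these sets are compact and a solution exists.

A feasible point of finite cost has the form $M(H,\Omega)+\operatorname{diag}(0,\Delta)$ with $\Omega\succ0$ and $\Delta\succeq0$. Removing $\Delta$ preserves feasibility and lowers the cost by $\operatorname{tr}((R_x-tC_u)\Delta)$. Thus $\Delta=0$ at every solution. Strict convexity of $-\log\det$ makes the optimal $\Omega$ unique. The optimal $H$ is unique too, since the midpoint of two solutions with different $H$ would have $\Delta\ne0$.

Problem (5) has now become
$$\min_{H,\ 0\prec\Omega\preceq S(H)^{-1}}\ \operatorname{tr}\big(\Omega[\hat S(H)-tS(H)]\big)-\log\det\Omega+tp .$$
For fixed $H$, take an $S(H)$-orthonormal basis $e_1,\dots,e_p$ with $\hat S(H)e_i=\theta_i(H)S(H)e_i$. By Hadamard's inequality the optimal $\Omega$ is diagonal in this basis:
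$$\Omega=\sum_i\omega_ie_ie_i^T,\qquad\omega_i=1/\max\{1,\theta_i(H)-t\}.$$
Substitution gives
$$v_t=\min_H\Big[f(H)-\sum_i\psi\big(\theta_i(H)-1-t\big)\Big], \tag{8}$$
with the minimum attained at $\hat H$.

Use this basis at $\hat H$, and let $j$ satisfy $\theta_j(\hat H)>1+t$, so that $\omega_j<1$. Replace $\hat He_j$ by $\hat He_j+sz$, where $z\in\mathbb R^m$ and $s$ is small, and keep $\hat He_i$ fixed for $i\ne j$. The constraint states that the matrix $[\sqrt{\omega_i\omega_k}\,e_i^TS(H)e_k]_{i,k}$ is at most $I$. This matrix is $\operatorname{diag}(\omega)$ plus an $O(s)$ perturbation confined to row and column $j$. Since $\omega_j<1$, a Schur complement shows that its largest eigenvalue is at most $1+O(s^2)$.

Dividing $\Omega$ by $1+O(s^2)$ therefore restores feasibility. The cost changes by
$$2s\,\omega_j\,z^T\big[(R_x-tC_u)\hat H-R_{xy}\big]e_j+O(s^2),$$
so optimality forces $\hat He_j=H_te_j$. The same holds for all smaller indices, and thus $\hat H$ and $H_t$ agree on the span of $e_1,\dots,e_j$. The Courant–Fischer theorem gives $\theta_j(H_t)\ge\theta_j(\hat H)$. With (8), this proves the first inequality in (6).

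For the second, completing squares gives
$$\hat S(H_0)\preceq\hat S(H_t),\qquad \hat S(H_t)-tS(H_t)\preceq\hat S(H_0)-tS(H_0).$$
These imply $S(H_t)\succeq S(H_0)$. Hence, for every $\theta\ge t$,
$$\hat S(H_t)-\theta S(H_t)\preceq\hat S(H_0)-\theta S(H_0).$$
By Courant–Fischer, $\theta_j(H_t)\le\kappa_j$ whenever $\theta_j(H_t)\ge t$, which completes (6).

Under (7), we obtain $v_t=v=f^*=f(\hat H)$. Every ML estimate then yields a solution of (5), so it equals $\hat H$. ∎

**Corollary 1:** We always have $f^*-v\le\sum_i\psi(\kappa_i-1-a)$. In particular, (4) is tight if $\kappa_1\le1+a$. For rational data and $0<\mu<1$, an estimate with
$$f(H)\le f^*+\sum_i\psi(\kappa_i-1-a)+\mu \tag{9}$$
can be found in time polynomial in the input length and $\log(1/\mu)$.

*Proof:* The first claim follows from (6) as $t\uparrow a$. For the algorithm, find by bisection a positive rational $t\in[a-\mu/(2p),a)$. It suffices to compute $H$ with $f(H)\le f(\hat H)+\mu/2$.

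Let $M=M(\hat H,\Omega)$ solve (5), so that $\operatorname{tr}(CM)\le p$. First-order optimality, tested against the feasible point $\operatorname{diag}(\Sigma^{-1},0)$, gives
$$\operatorname{tr}(RM)+\operatorname{tr}(\Omega^{-1}\Sigma^{-1})\le p+\operatorname{tr}(R_y\Sigma^{-1}).$$
Thus $M$ and $\Omega^{-1}$ have norms at most $2^{\rm poly}$, where poly denotes a polynomial in the bit length of $(R,C,t)$.

Work in the variables $\Omega$ and $G=H\Omega$, and impose the bounds on $G$ and $\Omega^{-1}$ with slack. The remaining constraint is the convex inequality $\Omega\Sigma\Omega+G^TC_uG\preceq\Omega$. The feasible set contains a ball of radius $2^{-\rm poly}$ about $(\Sigma^{-1}/2,0)$. The second differential of the cost is
$$2\operatorname{tr}\big[\Omega^{-1}(\dot G-H\dot\Omega)^T(R_x-tC_u)(\dot G-H\dot\Omega)\big]+\operatorname{tr}\big[(\Omega^{-1}\dot\Omega)^2\big].$$
Hence the cost is $2^{-\rm poly}$-strongly convex on this set. Both the cost and $f(G\Omega^{-1})$ are $2^{\rm poly}$-Lipschitz there. The ellipsoid method [6] therefore locates the solution accurately enough in polynomial time. ∎

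### C. Further Comments

*Remark 4:* For $p=1$, comparison with $H=0$ gives $\hat S(H_t)-tS(H_t)\le R_y$, so $\theta_1(H_t)\le t+R_y/S(H_t)$. With probability one, $R_{xy}$ is not orthogonal to the null space of $R_x-aC_u$, and then $S(H_t)\to\infty$ as $t\uparrow a$. Thus (7) holds for $t$ close to $a$, which recovers the probability-one result of [1].

## III. TIGHTNESS UNDER THE GAUSSIAN MODEL

### A. A Uniform Finite-Sample Guarantee

**Theorem 2:** Let the data follow (1). Suppose that $0<t<a$, $s>0$ and
$$\sqrt{N(1+t)}\ \ge\ \sqrt N+\sqrt p+4s. \tag{10}$$
Then, for every $H_*$, condition (7) holds with probability at least $1-8e^{-s^2/2}$. On this event, (4) is tight and (5) returns the unique ML estimate.

Apart from the deviation term, (10) asks that $1+t$ exceed the Marchenko–Pastur edge $(1+\sqrt{p/N})^2$. The difficulty is that $H_*$ is unrestricted and that both sides of (7) are random. The next lemma absorbs $H_*$ into an arbitrary matrix $K$.

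We use Slepian's inequality [7]. It states that, for two centered Gaussian families with equal variances, the one with the larger covariances has the smaller probability that some coordinate exceeds its prescribed level. The auxiliary scalar Gaussian below is a device of Gordon [8].

**Lemma 1:** Assume (10) and put $\tau=t/(1+t)$. Let $K\in\mathbb R^{m\times p}$ be deterministic. Let $Z$ be a standard Gaussian $N\times p$ matrix, split into blocks $Z_1,Z_2$ with $N-m$ and $m$ rows. With probability at least $1-8e^{-s^2/2}$, every unit vector $u$ satisfies
$$\|Z_1u\|^2+2\langle Ku,Z_2u\rangle-\tau\|Ku\|^2\le N(1+t). \tag{11}$$

*Proof:* Write $k=(k_1,Ku)$ with $k_1\in\mathbb R^{N-m}$. The left side of (11) is the maximum over $k_1$ of $2k^TZu-\|k_1\|^2-\tau\|Ku\|^2$.

Take independent standard Gaussians $\gamma\in\mathbb R$, $g=(g_1,g_2)\in\mathbb R^N$ and $g'\in\mathbb R^p$. The processes
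$$k^TZu+\|k\|\gamma\qquad\text{and}\qquad k^Tg+\|k\|\,u^Tg'$$
have equal variances. The covariance of the first exceeds that of the second by $(\|k\|\|\tilde k\|-k^T\tilde k)(1-u^T\tilde u)\ge0$. Apply Slepian's inequality on a countable dense index set, and use $\Pr(\gamma\ge0)=1/2$. The probability that (11) fails is then at most $2\Pr(\Phi>N(1+t))$, where
$$\Phi=\sup_{k_1,\ \|u\|=1}\big[2k^Tg+2\|k\|\,u^Tg'-\|k_1\|^2-\tau\|Ku\|^2\big].$$

Set
$$\alpha=\sqrt N+\tfrac{\sqrt{13}}2s,\quad\beta=\sqrt p+\tfrac3{\sqrt2}s,\quad\sigma=\frac\beta{\alpha+\beta},\quad\delta=\sigma(1-\sigma).$$
By (10), $(\alpha+\beta)^2\le N(1+t)$. Hence $1-\tau\le(1-\sigma)^2$, that is, $\tau-\sigma\ge\delta$. Use $2\|k\|u^Tg'\le\sigma\|k\|^2+(u^Tg')^2/\sigma$, maximize over $k_1$, and apply $2r\le y+r^2/y$ to $r=g_2^TKu$. For every $y>0$ this gives
$$\Phi\le\frac{\|g_1\|^2}{1-\sigma}+y+\max_{\|u\|=1}\Big[\frac{(g_2^TKu)^2}{y}+\frac{(u^Tg')^2}\sigma-\delta\|Ku\|^2\Big]. \tag{12}$$

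For $x>0$, put $J=(xI+\delta K^TK)^{-1}$ and define the independent Gaussian vectors
$$\xi_1=\sqrt\delta\,J^{1/2}K^Tg_2,\qquad\xi_2=\sqrt x\,J^{1/2}g'.$$
Their covariances sum to $I$. The traces $d_1,d_2$ of these covariances satisfy $d_1+d_2=p$ and $d_1\le\operatorname{rank}K\le m$. Let $b_i=\sqrt{d_i}+3s/2$. As a function of $x$, the number $b_2$ is continuous and lies between two positive constants. We may therefore fix a deterministic $x$ with $\sigma x=b_2^2$. Take $y=b_1^2/\delta$.

By Gaussian concentration, each of the three bounds
$$\|g_1\|\le\sqrt{N-m}+s,\qquad\|\xi_i\|\le\sqrt{d_i}+s\quad(i=1,2)$$
fails with probability at most $e^{-s^2/2}$. Let $j$ index the smaller of $d_1,d_2$. Conditioning on $\xi_j$ gives the same failure bound for $|\xi_1^T\xi_2|\le s\|\xi_j\|$.

Suppose all four bounds hold. Then $\|\xi_i\|^2+|\xi_1^T\xi_2|\le b_i^2$, so the Gram matrix of $\xi_1,\xi_2$ is at most $\operatorname{diag}(b_1^2,b_2^2)$. With $z=J^{-1/2}u$, it follows that
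$$\frac{(g_2^TKu)^2}y+\frac{(u^Tg')^2}\sigma=\sum_{i=1}^2\frac{(z^T\xi_i)^2}{b_i^2}\le\|z\|^2=x+\delta\|Ku\|^2 .$$
Since $1/\delta=1/\sigma+1/(1-\sigma)$, inequality (12) becomes
$$\Phi\le\frac{\|g_1\|^2+b_1^2}{1-\sigma}+\frac{b_1^2+b_2^2}\sigma\le\frac{\alpha^2}{1-\sigma}+\frac{\beta^2}\sigma=(\alpha+\beta)^2\le N(1+t).$$
The second step uses the triangle inequality in $\mathbb R^2$, together with $N-m+d_1\le N$ and $d_1+d_2=p$. ∎

*Proof of Theorem 2:* Put $\Xi=C_uR_x^{-1}C_u$ and $C_t=C_u-t\Xi$. Since $t<a$, we have $C_t\succeq0$. The identity $H_t-H_0=tR_x^{-1}C_uH_t$ gives $C_tH_t=C_uH_0$ and
$$\hat S(H_t)-(1+t)S(H_t)=\hat S(H_0)-(1+t)\big(\Sigma+H_t^TC_tH_t\big)-tH_t^T\Xi H_t .$$
Discard the last term. From $(H_t-H_*)^TC_t(H_t-H_*)\succeq0$ we also have
$$H_t^TC_tH_t\succeq H_*^TC_uH_0+H_0^TC_uH_*-H_*^TC_tH_* .$$

Let $E=Y-XH_*$, so that $H_0=H_*+R_x^{-1}X^TE/N$. Let $\Pi$ be the projector onto the range of $X$, and put $L=(1+t)XR_x^{-1}C_uH_*$. Then $\tau L^TL=Nt(1+t)H_*^T\Xi H_*$, and the two displays give
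$$N\big[\hat S(H_t)-(1+t)S(H_t)\big]\preceq E^T(I-\Pi)E-L^TE-E^TL-\tau L^TL-N(1+t)S(H_*).$$

Multiply on both sides by $S(H_*)^{-1/2}$. The matrix $ES(H_*)^{-1/2}$ is standard Gaussian. Rotate $\mathbb R^N$ so that the range of $X$ occupies the last $m$ coordinates, and let $K$ be the last $m$ rows of the rotated $-LS(H_*)^{-1/2}$. Its other rows vanish. By Lemma 1, the right side is negative semidefinite with the stated probability. ∎

### B. Optimality of the Constant

Let $p\to\infty$ and $p/N\to0$, and fix $\eta\in(0,2)$. Theorem 2 with $s=p^{1/4}$ shows that (4) is tight with probability tending to one if $a\ge(2+\eta)\sqrt{p/N}$. The constant 2 cannot be lowered.

**Theorem 3:** Let the data follow (1) with $H_*=0$, $\Sigma=I$, $C_u=I$ and $R_x=aI$. Suppose that $p\to\infty$, $p/N\to0$, $m/p\to0$ and $0<a\le(2-\eta)\sqrt{p/N}$. Then the probability that (4) is tight tends to zero.

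*Proof:* Put $r=\sqrt{p/N}$. Here $Y$ is standard Gaussian, and $R_{xy}$ is $\sqrt{a/N}$ times a standard Gaussian $m\times p$ matrix. With probability tending to one,
$$\|R_y-I\|_2=O(r),\qquad\|R_{xy}\|_2=O(r^{3/2}),\qquad\lambda_{m+1}(R_y)\ge1+(2-\eta/2)r,$$
where eigenvalues are in decreasing order. The first two facts are the standard Gaussian singular value bounds [9]. The third holds because $m=o(p)$ and the spectral distribution of $(R_y-I)/r$ converges to the semicircle law on $[-2,2]$ [10].

Suppose that these bounds hold and that (4) is tight, and let $H$ be an ML estimate. The projector $M(H,S(H)^{-1})$ solves (4). It therefore minimizes the linearized cost $\operatorname{tr}(\Theta M)$ over $0\preceq M\preceq I$, $\operatorname{tr}M=p$, where
$$\Theta=R-\operatorname{diag}(I+H^TH,\,0).$$
By Ky Fan's principle, its null space contains an eigenvector for the largest eigenvalue $\lambda$ of $\Theta$. Write this vector as $(-y,x)$ with $y=H^Tx$ and $\|x\|=1$.

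We have $\lambda\ge a>0$ and $\|Hy\|\ge x^THy=\|y\|^2$. Evaluating the quadratic form of $\Theta$ at this vector gives
$$\|y\|^4\le\|R_y-I\|_2\|y\|^2+2\|R_{xy}\|_2\|y\|+a,$$
so $\|y\|\le1$ for large $p$. The lower block of the eigenvalue equation now yields
$$\lambda=a+x^TR_{xy}y\le(2-\eta)r+O(r^{3/2}).$$
Testing $\Theta$ instead on vectors $(u,0)$ with $Hu=0$ gives $\lambda\ge\lambda_{m+1}(R_y)-1\ge(2-\eta/2)r$. This is a contradiction. ∎

## IV. HARDNESS BEYOND THE THRESHOLD

If $\kappa_1\le1+a+\varepsilon$, Corollary 1 achieves error $p\varepsilon^2/2$, up to the numerical tolerance $\mu$. We now show that this order is optimal.

**Theorem 4:** There is an absolute constant $c>0$ with the following property. Fix rationals $a>0$ and $\varepsilon\in(0,1]$, and consider rational instances with
$$m=p,\qquad\Sigma=C_u=I,\qquad\lambda_{\min}(R_x)=a,\qquad\kappa_1\le1+a+\varepsilon .$$
On these instances it is NP-hard to estimate $f^*$ within $cp\varepsilon^2$, or to find $H$ with $f(H)\le f^*+cp\varepsilon^2$.

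Hardness is known for general quadratic optimization over the Grassmannian [11] and for the unbalanced Procrustes problem [12]. Here the cost must have the form (2), the data must lie near the threshold, and the gap must be proportional to $p$. We use two published results.

- **Max-Cut [13].** For some $c_0>0$, it is NP-hard to estimate within $c_0\nu$ the maximum cut of a graph with $\nu$ vertices and degrees at most three.
- **Property (T) [14].** The group $EL_3(\mathbb Z[x])$, generated by the twelve elementary matrices $e_{ij}(1),e_{ij}(x)$ with $i\ne j$, has Kazhdan's property (T). Thus, in every orthogonal representation, the distance from a vector to the invariant subspace is at most an absolute constant times its largest displacement by a generator.

Obtaining expansion from property (T) is Margulis's idea [15]. Creating couplings at second order, as in Section IV-B, is in the spirit of perturbation gadgets [16]. All $O(\cdot)$ constants in this section are absolute.

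### A. From Max-Cut to Sixteen Orthogonal Matrices

Take a graph on $\{1,\dots,\nu\}$ with degrees at most three, adjacency matrix $A_0$, $\ell$ edges and maximum cut $\mathrm{mc}$. Choose a prime $q\in[\nu,2\nu]$. The projective plane over $\mathbb F_q$ has $d=q^2+q+1$ points. Put $n=\nu d$ and $A=A_0\otimes I_d$.

Let $g\in EL_3(\mathbb Z[x])$ act on pairs (vertex, projective point) by $(u,z)\mapsto(u,g(u)z)$, where $g(u)$ is evaluated modulo $q$. Let $U_1,\dots,U_{12}$ be the $n\times n$ permutation matrices of the generators, and let $U_0=I$. For $0<w\le1$ and orthogonal $n\times n$ matrices $P,P',Q_0,\dots,Q_{13}$, define
$$\mathcal J=\sum_{k=0}^{13}\langle Q_k,P\rangle+\sum_{k=0}^{12}\langle U_kQ_k,P'U_k\rangle-w\langle AQ_{13},P'A\rangle .$$

**Lemma 2:** $\max\mathcal J=27n-2wd\ell+4wn\big[\mathrm{mc}/\nu+O(w+1/\nu)\big]$.

*Proof:* The function $z^TA_0z$ is multilinear. Its minimum on $[-1,1]^\nu$ is therefore attained at a sign vector, and it equals $b=2\ell-4\,\mathrm{mc}$. Setting all variables to $\operatorname{diag}(z)\otimes I$ for this vector gives $\mathcal J=27n-wdb$.

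For arbitrary variables, put
$$h^2=\sum_{k=0}^{13}\|Q_k-P\|^2+\sum_{k=0}^{12}\|U_kQ_k-P'U_k\|^2 .$$
The two sums in $\mathcal J$ total $27n-h^2/2$. All variables are within $O(h)$ of $P$, and $\|U_kPU_k^T-P\|=O(h)$. Let $\bar P$ be the average of the conjugates of $P$ by the finite group generated by the $U_k$. Then $\|\bar P\|_2\le1$, and property (T) gives $\|P-\bar P\|=O(h)$.

By polynomial interpolation, evaluation at the vertices maps $EL_3(\mathbb Z[x])$ onto $SL_3(\mathbb F_q)^\nu$. Each factor is doubly transitive on its projective plane. Hence, if $J$ is the projector onto the constant vectors in $\mathbb R^d$,
$$\bar P=\operatorname{diag}(z)\otimes(I-J)+B_0\otimes J,\qquad z\in[-1,1]^\nu,\quad\|B_0\|_2\le1 .$$
This matrix is within $2\sqrt\nu$ of $\operatorname{diag}(z)\otimes I$. Since $\|A\|_2\le3$,
$$\langle AQ_{13},P'A\rangle\ge d\,z^TA_0z-O\big(\sqrt n\,(h+\sqrt\nu)\big).$$
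Therefore
$$\mathcal J\le27n-wdb-h^2/2+O(wh\sqrt n)+O(wn/\sqrt d).$$
Maximizing over $h$ and using $\sqrt d\ge\nu$ completes the proof. ∎

### B. Reduction to a Quartic Problem

Set $p=17n$ and $D=\operatorname{diag}(I_n,2I_n,\dots,17I_n)$. Define a $17\times17$ block matrix $\Gamma$ whose only nonzero blocks are
$$\begin{aligned}&\Gamma_{1j}=I/j,&&\Gamma_{j1}=I&&(3\le j\le16),\\&\Gamma_{2j}=U_{j-3}/(2j),&&\Gamma_{j2}=U_{j-3}^T&&(3\le j\le15),\\&\Gamma_{2,16}=-wA/32,&&\Gamma_{16,2}=A.\end{aligned}$$
Put $B=D^2\Gamma-\Gamma D^2$. Both $\Gamma$ and $B$ have spectral norm $O(1)$. For $W\in\mathbb R^{p\times p}$, write
$$E_1=W^TW-D^2,\quad E_2=WW^T-D^2,\quad T_1=W^T\Gamma+\Gamma^TW,\quad T_2=\Gamma W^T+W\Gamma^T .$$
For $0<\eta\le1$, define
$$F(W)=\tfrac14\|E_1\|^2+\tfrac14\|E_2\|^2-\eta\langle B,W\rangle,\qquad G(W)=\|T_1\|^2+\|T_2\|^2 .$$
If $s_i$ are the singular values of $W$, expanding the squares shows that
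$$F(W)\ge\tfrac14\sum_is_i^4-O(p). \tag{13}$$

**Lemma 3:** With $G_0=2\sum_{i\ne j}(i^2+j^2)\|\Gamma_{ij}\|^2$,
$$\min F=-\tfrac14\eta^2\big(G_0+8\max\mathcal J\big)+O(\eta^3p).$$
Moreover, some $W$ with $\|W\|_2=O(1)$ satisfies $F(W)\le\min F+O(\eta^3p)$.

*Proof:* Since $D^2W-WD^2=WE_1-E_2W$, we have $2\langle B,W\rangle=\langle T_1,E_1\rangle-\langle T_2,E_2\rangle$. This gives the exact identity
$$F(W)=\tfrac14\|E_1-\eta T_1\|^2+\tfrac14\|E_2+\eta T_2\|^2-\tfrac14\eta^2G(W). \tag{14}$$

Let $\mathcal Z$ be the set of matrices $Z=\operatorname{diag}(O_1,2O_2,\dots,17O_{17})$ with orthogonal $O_i$. Block multiplication gives
$$G(Z)=G_0+8\sum_{i<j}ij\,\langle\Gamma_{ij},O_i\Gamma_{ji}^TO_j\rangle=G_0+8\mathcal J,$$
where $O_1=P$, $O_2=P'$ and $O_{k+3}=Q_k^T$. Denote the maximum of $G$ on $\mathcal Z$ by $G^*$.

*Lower bound.* Let $W$ minimize $F$. Since $F(W)\le F(D)=0$, inequality (13) gives $\|W\|^2=O(p)$. Then (14) gives $\|E_1\|+\|E_2\|=O(\eta\sqrt p)$.

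Write $W=O|W|$ with $O$ orthogonal. From $|W|(|W|-D)+(|W|-D)D=E_1$ and $D\succeq I$, we obtain $\||W|-D\|\le\|E_1\|$. Also $OD^2-D^2O=E_2O-OE_1$, so the off-diagonal blocks of $O$ have total squared norm $O(\eta^2p)$.

Each diagonal block $O_{ii}$ is a contraction. Its squared distance to its orthogonal polar factor is thus at most $n-\|O_{ii}\|^2=\sum_{j\ne i}\|O_{ij}\|^2$. It follows that $W$ lies within $O(\eta\sqrt p)$ of $\mathcal Z$, and hence $G(W)\le G^*+O(\eta p)$. By (14), $F(W)\ge-\eta^2G^*/4-O(\eta^3p)$.

*Upper bound.* Take $Z\in\mathcal Z$ attaining $G^*$. We solve
$$Z^T\Delta+\Delta^TZ=T_1(Z),\qquad\Delta Z^T+Z\Delta^T=-T_2(Z).$$
The right sides are symmetric with zero diagonal blocks, so set $\Delta_{ii}=0$. For $i<j$, in the unknowns $V=O_i^T\Delta_{ij}$ and $V'=\Delta_{ji}^TO_j$, the equations read
$$iV+jV'=(T_1)_{ij},\qquad jV+iV'=-O_i^T(T_2)_{ij}O_j .$$
Since $i^2\ne j^2$, there is a solution with $\|\Delta\|_2=O(1)$. At $W=Z+\eta\Delta$, the two squared norms in (14) are $O(\eta^4p)$, and $G(W)=G^*+O(\eta p)$. This proves both claims. ∎

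### C. Embedding in the BLS Problem

*Proof of Theorem 4:* Let $w$ be a small absolute rational constant, and put $\eta=w^2$. Let $\zeta$ be the largest power of $1/4$ not exceeding $\eta^3\varepsilon$. Define the rational matrices
$$R_x=aI+\tfrac\zeta2(289I-D^2),\quad R_y=(1+a)I+\tfrac\zeta2(289I+D^2),\quad R_{xy}=\tfrac12\eta\zeta^{3/2}B .$$

We first check that these define an admissible instance. Clearly $\lambda_{\min}(R_x)=a$. The last block row of $B$ is zero, and the other diagonal blocks of $R_x$ are at least $\zeta I$. Hence $\|R_{xy}^TR_x^{-1}R_{xy}\|_2=O(\eta^2\zeta^2)$, and $R\succ0$ for small $w$. Since $\hat S(H_0)\preceq R_y$ and $S(H_0)\succeq I$, we also have $\kappa_1\le1+a+289\zeta\le1+a+\varepsilon$.

To realize $R$ by rational data, take its $LDL^T$ factorization. Using binary expansions, write each pivot as a sum of polynomially many rational squares. This gives $R=\sum_{k=1}^Nr_kr_k^T$ with rational vectors $r_k$. Pad with zero vectors until $N$ is a square, and use $\sqrt N\,r_k^T$ as the rows of $[Y,-X]$.

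Next, put $V=H(I+H^TH)^{-1/2}$, which ranges over all matrices with $\|V\|_2<1$. Then
$$f=\operatorname{tr}\big(R_y(I-V^TV)\big)+\operatorname{tr}(V^TR_xV)-2\big\langle R_{xy},V(I-V^TV)^{1/2}\big\rangle-\log\det(I-V^TV).$$
Substitute $V=\sqrt\zeta\,W$ and expand the logarithm. With $f_0=\operatorname{tr}R_y-\frac12\zeta^2\operatorname{tr}D^4$,
$$f=f_0+\zeta^2F(W)+\sum_i\sum_{k\ge3}\frac{(\zeta s_i^2)^k}k+\eta\zeta^{3/2}\big\langle B,V-V(I-V^TV)^{1/2}\big\rangle . \tag{15}$$
The double sum is nonnegative, and the last term is $O(\zeta^3\sum_is_i^3)$. By (13), $\sum_is_i^3\le4F(W)+O(p)$. Thus, for an absolute constant $c_1$,
$$f\ge f_0+\zeta^2(1-c_1\zeta)F(W)-O(\zeta^3p)\ge f_0+\zeta^2\min F-O(\zeta^3p),$$
where we used $c_1\zeta<1$ and $\min F\le0$.

Conversely, the bounded matrix $W$ of Lemma 3 has $\sqrt\zeta\|W\|_2\le1/2$ for small $w$. At this matrix, both remainders in (15) are $O(\zeta^3p)$. Since $\zeta\le\eta^3$, we conclude that
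$$f^*=f_0+\zeta^2\min F+O(\zeta^2\eta^3p).$$

Lemmas 2 and 3, with $\eta=w^2$, now give
$$f^*=f_1-8w\zeta^2\eta^2n\Big[\frac{\mathrm{mc}}\nu+O\Big(w+\frac1\nu\Big)\Big],$$
where $f_1$ is a rational number computable in polynomial time. Take $c=w^2\eta^8$. Since $\zeta\ge\eta^3\varepsilon/4$, an estimate of $f^*$ within $2cp\varepsilon^2$ determines $\mathrm{mc}/\nu$ within $O(w+1/\nu)$. This error is below $c_0$ for small fixed $w$ and all large $\nu$.

Finally, given a rational $H$ with $f(H)\le f^*+cp\varepsilon^2$, evaluating $f(H)$ numerically yields such an estimate in polynomial time. ∎

## V. CONCLUSIONS

For known noise covariances, nonsingular output noise and a full column rank design, the BLS relaxation is tight for any number of outputs when $\kappa_1\le1+a$. Unless P = NP, this threshold cannot be raised for any polynomial-time method, and an excess $\varepsilon\le1$ costs an additive error of order $p\varepsilon^2$ in the worst case. Under the Gaussian model, tightness holds with high probability once $1+a$ exceeds the Marchenko–Pastur edge by the margin in (10), uniformly in the response and the number of inputs. We proved this condition sharp for $p\to\infty$ and $p/N\to0$. The exact statistical threshold of (4) for $p$ proportional to $N$, and the optimal approximation error for large $\varepsilon$, are not determined here.
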